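\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Sharp Erasure-Channel Performance Bound for Corrected Min-Sum Decoding of LDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A low-density parity-check (LDPC) ensemble with erasure threshold $\epsilon^*$ is decodable by the sum-product algorithm on every memoryless binary-input output-symmetric channel with Bhattacharyya parameter $D<\epsilon^*$. We determine how much of this guarantee survives when the check nodes use the min-sum rule. If the min-sum output is converted to its true log-likelihood ratio, by a scalar map depending on the channel, the iteration and the check degree, then the asymptotic bit error probability after each iteration is bounded by the erasure recursion with erasure probability $2D/\sqrt3$. Every irregular ensemble is therefore decodable for $D<(\sqrt3/2)\epsilon^*$. The constant $\sqrt3/2$ is optimal at every limiting rate in $(0,1)$, among all symmetric extrinsic decoders without memory between iterations whose check nodes use only the product of the signs and a fixed number of the smallest magnitudes. An explicit correction that depends on the channel only through $D$ attains the constant $1/4$. For plain min-sum decoding, or with a fixed normalization factor, no positive constant is valid, even on the Gaussian channel.
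\end{abstract}

\section{Introduction}
\label{intro}

The iterative decoding of Gallager's low-density parity-check (LDPC) codes~\cite{Ga62} is described, in the limit of large block length, by density evolution (DE)~\cite{RiUr01}. On the binary erasure channel (BEC), DE is a scalar recursion, and its threshold $\epsilon^*$ is easy to compute and to optimize. On other memoryless binary-input output-symmetric (MBIOS) channels it acts on probability distributions. One therefore looks for bounds that transfer what is known on the BEC to these channels.

For sum-product (SP) decoding the transfer works in both directions. Hsu and Anastasopoulos~\cite{HsAn06} showed that the bit error probability is at least that on the BEC with the same uncoded error probability. It is at most that on the BEC with the same Bhattacharyya parameter $D$~\cite{KhMc02,JiRi05}, so SP decoding succeeds whenever $D<\epsilon^*$. Hassani, Kudekar, Mondelli and Urbanke~\cite{HKMU26} recently proved the corresponding upper bound for optimal block decoding of arbitrary binary linear codes.

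Less is known about min-sum (MS) decoding, in which a check node keeps only the product of the incoming signs and the smallest incoming magnitude. In~\cite{HsAn06}, a union bound over a reduced codebook of the tree code extends the SP bound of~\cite{LeTrZiCo05} to MS decoding. In the form given in~\cite{BhRaUr07}, the bounding recursion is
\begin{equation}\label{union}
z_0=D,\qquad z_l=D\lambda(\rho'(1)z_{l-1}),
\end{equation}
where $(\lambda,\rho)$ is the degree distribution pair. The same additive estimate at the check nodes is used in later analyses of saturated decoders~\cite{KuRiIy14} and of polar codes under the MS approximation~\cite{ChTaSh25}. However, \eqref{union} can tend to zero only if $D<1/\rho'(1)$. This guarantee vanishes as the check degrees grow, which they must do for an ensemble to approach capacity.

Thus, of the two decoders studied in~\cite{HsAn06}, only one is compared with the BEC. In this paper we ask whether the other can be. Is there a constant $c>0$ such that min-sum check nodes suffice, for every ensemble and every MBIOS channel, whenever $D<c\,\epsilon^*$? If so, what is the largest $c$?

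The MS rule discards information, and it also overstates the reliability of what it keeps. The second defect can be treated by a scalar correction of its output. Normalization and offsets~\cite{ChFo02} are the familiar examples, and Lechner and Sayir~\cite{LeSa06} derived the optimal correction for irregular codes. We prove that with their correction the bit error probability after every iteration is bounded by DE on the BEC with erasure probability $2D/\sqrt3$. Hence $c=\sqrt3/2$ is valid. The proof rests on a check node inequality whose constant does not depend on the degree. To our knowledge, no guarantee of the form $D<c\,\epsilon^*$ with an absolute constant was previously known for min-sum check nodes.

We then show that $\sqrt3/2$ is the largest valid constant, using the right-regular ensembles of Shokrollahi~\cite{Sh99} at any limiting rate. This converse holds for symmetric extrinsic decoders without memory between iterations. Within that class, it allows arbitrary processing at the variable nodes and any fixed number of smallest magnitudes at the check nodes. Finally, we show that a correction is needed. On the same ensembles and on any fixed Gaussian channel, MS decoding with a fixed normalization factor gives asymptotically no improvement over the uncoded error probability.

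Section~\ref{prelim} fixes the notation. Sections~\ref{CMS}, \ref{RMIN} and~\ref{NMS} contain the upper bound, the converse and the analysis of normalized MS decoding, in that order. Section~\ref{conclusion} concludes.

\section{Preliminaries}
\label{prelim}

All decoders below are symmetric, so we assume that the all-zero codeword is sent. We put $\sgn 0=0$ and
\[
\kappa\triangleq 2/\sqrt3 .
\]
A random variable $M\in(-\infty,\infty]$ is a \emph{symmetric log-likelihood ratio} (LLR) if
\[
E\bigl[\sgn M \bigm| |M|\bigr]=t,\qquad\text{where } t\triangleq\tanh(|M|/2).
\]
The LLR of an MBIOS channel has this property, and we call $t$ the \emph{reliability} of the channel output. The Bhattacharyya parameter and the error probability are
\[
Z(M)=Ee^{-M/2}=E\sqrt{1-t^2},\qquad P_e(M)=\tfrac12(1-Et)\le\tfrac12Z(M).
\]
For the transmission channel $W$, with LLR $L$, we write $D=Z(L)$ and $P_0=P_e(L)$. We use three standard facts~\cite[Ch.~4]{RiUr08}.
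\begin{itemize}
\item[(F1)] Independent sums and mixtures of symmetric LLRs are symmetric LLRs. The parameter $Z$ is multiplicative under the former and linear under the latter.
\item[(F2)] If $\phi$ is even and concave on $[-1,1]$, then degrading a channel cannot decrease $E\phi(t)$.
\item[(F3)] An MBIOS channel with $Et\le v\le1$ is a degraded version of the BEC with erasure probability $1-v$.
\end{itemize}

Let the polynomials $\lambda$ and $\rho$ be edge-perspective degree distributions, with all degrees at least two. Let $\Lambda(x)=\int_0^x\lambda\big/\int_0^1\lambda$ be the node-perspective variable degree distribution. The variable messages of iteration $0$ depend only on the channel outputs. In iteration $l\ge1$, the check nodes process the previous variable messages, and the variable nodes then form new messages and decisions. We write $P_l$ for the limit, as the block length grows, of the ensemble average bit error probability of these decisions. It can be computed on a tree, where the messages entering a node are independent~\cite{RiUr01}. Decoding \emph{succeeds} if $P_l\to0$.

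On the BEC with erasure probability $\epsilon$, with undetermined bits guessed at random, DE gives $x_0=\epsilon$ and
\begin{equation}\label{bec}
x_l=\epsilon\lambda(1-\rho(1-x_{l-1})),\qquad
P_l^{BEC}(\epsilon)=\frac{\epsilon}{2}\Lambda(1-\rho(1-x_{l-1})).
\end{equation}
The threshold $\epsilon^*$ is the supremum of the $\epsilon\in[0,1]$ for which $x_l\to0$.

Both of our negative results use the following ensembles~\cite{Sh99}. Fix $\epsilon\in(0,1)$. For an integer $k\ge2$, expand
\[
1-(1-x)^{1/k}=\sum_{d\ge1}a_dx^d,\qquad
a_d=\frac{q_{d-1}}{kd}=q_{d-1}-q_d,\qquad
q_d=\prod_{j=1}^d\Bigl(1-\frac1{kj}\Bigr).
\]
Let $N$ be the least integer with $\epsilon_k\triangleq\sum_{d\le N}a_d\ge\epsilon$, and put $b=1/\epsilon_k>1$. The ensemble $\mathcal E_k(\epsilon)$ is given by
\[
\lambda(x)=b\sum_{d=1}^Na_dx^d,\qquad\rho(x)=x^k .
\]
Let $J$ be the number of check messages that enter a variable message, so that $\Pr(J=d)=ba_d$ for $1\le d\le N$.

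\begin{lemma}\label{ensemble}
The ensembles $\mathcal E_k(\epsilon)$ have the following properties.
\begin{itemize}
\item[(i)] The erasure threshold is $\epsilon_k$. As $k\to\infty$, it tends to $\epsilon$ and the design rate tends to $1-\epsilon$.
\item[(ii)] $\Pr(J=d)\le b/(kd)$, and $\Pr(J\ge n)\le n^{-b/k}$ for all real $n\ge1$.
\item[(iii)] For large $k$ and all integers $n\ge1$, the fraction of variable nodes of degree greater than $n$ is at most $2/n$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $\lambda(1-\rho(1-x))\le bx$, with equality to first order at $x=0$. Hence the threshold is $1/b$. From $a_d\le1/(kd)$ we get $\epsilon_k\le\epsilon+1/k$ and $N\ge e^{k\epsilon-1}$. Therefore
\[
\int_0^1\lambda=b\Bigl(\frac1{k+1}-O(1/N)\Bigr)=(1+o(1))\frac bk,\qquad\int_0^1\rho=\frac1{k+1},
\]
which proves (i). The first claim of (ii) is immediate. For an integer $1\le n\le N$, Bernoulli's inequality gives
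\[
\Pr(J\ge n)=1-b(1-q_{n-1})\le q_{n-1}^{\,b}\le\exp\Bigl(-\frac bk\sum_{j<n}\frac1j\Bigr)\le n^{-b/k},
\]
and the claim for real $n$ follows. The fraction in (iii) is at most $\sum_{d\ge n}\frac{b}{kd(d+1)}\big/\int_0^1\lambda=(1+o(1))/n$.
\end{proof}

\section{Corrected Min-Sum Decoding Performance Analysis}
\label{CMS}

A check node of degree $k+1$ that receives $M_1,\dots,M_k$ on its other edges computes the MS output
\begin{equation}\label{ms}
U=\Bigl(\prod_{i=1}^k\sgn M_i\Bigr)\min_i|M_i| .
\end{equation}
Following~\cite{LeSa06}, we replace $U$ by its own LLR.

\begin{definition}
In \emph{corrected min-sum} (CMS) decoding, variable nodes add their inputs as usual, and a check node sends
\[
\hat U=2\sgn(U)\tanh^{-1}\theta(|U|),\qquad\text{where }\theta(m)\triangleq E\bigl[\sgn U\bigm||U|=m\bigr].
\]
The expectation is taken under DE, for the given channel, iteration and check degree.
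\end{definition}

The function $\theta$ is fixed in advance, and the message depends on the inputs only through $U$. Suppose that the $M_i$ are independent symmetric LLRs with reliabilities $t_i$. Conditioning first on all the magnitudes shows that $\theta(|U|)=E[\prod_it_i\mid\min_it_i]$. So $\hat U$ is a symmetric LLR, and with $\psi(x)\triangleq1-\sqrt{1-x^2}$ we have
\begin{equation}\label{zu}
1-Z(\hat U)=E\,\psi\Bigl(E\Bigl[\prod_it_i\Bigm|\min_it_i\Bigr]\Bigr).
\end{equation}
We will bound $\psi$ from below by a power chosen according to the value of the minimum, and then bound the power of the conditional mean by a product. The next two lemmas provide these steps.

\begin{lemma}\label{power}
For $0<y\le1$ and $0\le x\le1$, we have $\psi(x)\ge(1-y/2)\,x^{1+1/y}$.
\end{lemma}
\begin{proof}
By continuity we may assume $x,y\in(0,1)$. With $v=\sqrt{1-x^2}$,
\[
\ln\frac{x^{1+1/y}}{\psi(x)}=\ln(1+v)+\frac{1-y}{2y}\ln(1-v^2).
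\]
The derivative in $v$ is $(y-v)/(y(1-v^2))$. The maximum is thus attained at $v=y$, and equals
\[
\frac{(1+y)\ln(1+y)+(1-y)\ln(1-y)}{2y}=\frac y2+\sum_{n\ge2}\frac{y^{2n-1}}{2n(2n-1)}\le\frac y2+cy^3,
\]
where $c=\ln2-\frac12>\frac16$. The weights $1/(cn2^n)$, $n\ge2$, form a probability distribution with mean $1/(2c)<3$. By Jensen's inequality,
\[
-\ln(1-y/2)=\frac y2+\sum_{n\ge2}\frac{y^n}{n2^n}\ge\frac y2+cy^{1/(2c)}\ge\frac y2+cy^3 . \qedhere
\]
\end{proof}

Given their minimum, the $t_i$ are no longer independent, since we do not know which of them attain it or how many do. A product form of Bernoulli's inequality holds nevertheless.

\begin{lemma}\label{bernoulli}
Let $t_1,\dots,t_k\in[0,1]$ be independent and take finitely many values. Let $\gamma\ge2$ and $\ell(t)=1-\gamma(1-t)$. If $\ell(\tau)\ge0$ and the event $\mathcal A=\{\min_it_i=\tau\}$ has positive probability, then
\[
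E\Bigl[\prod_it_i\Bigm|\mathcal A\Bigr]^\gamma\ge E\Bigl[\prod_i\ell(t_i)\Bigm|\mathcal A\Bigr].
\]
\end{lemma}
\begin{proof}
On the cone $0\le T\le S$, define $\Phi(S,T)=S(T/S)^\gamma$, with $\Phi(0,0)=0$. This function is convex and homogeneous of degree one, hence subadditive. It is also multiplicative under coordinatewise products. Put
\begin{gather*}
S_i=\Pr(t_i>\tau),\qquad T_i=E[t_i;\,t_i>\tau],\qquad p_i=\Pr(t_i=\tau),\\
A_i=\Phi(S_i,T_i),\qquad B_i=\Phi(S_i+p_i,T_i+\tau p_i)-A_i .
\end{gather*}
Since $v^\gamma\ge\ell(v)$ and $\ell$ is affine and increasing,
\begin{equation}\label{Ai}
A_i\ge E[\ell(t_i);\,t_i>\tau]\ge0 .
\end{equation}
For $p>0$, the derivative of $\Phi(S_i+p,T_i+\tau p)$ in $p$ is $\gamma\tau v^{\gamma-1}-(\gamma-1)v^\gamma$, where $v=(T_i+\tau p)/(S_i+p)\in[\tau,1]$. This expression is nonincreasing in $v$ on $[\tau,1]$ and equals $\ell(\tau)$ at $v=1$. Hence
\begin{equation}\label{Bi}
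B_i\ge p_i\ell(\tau)=E[\ell(t_i);\,t_i=\tau]\ge0 .
\end{equation}
The event $\{\min_it_i\ge\tau\}$ is the disjoint union of $\mathcal A$ and $\{\min_it_i>\tau\}$. Subadditivity, independence and multiplicativity therefore give
\[
\Phi\Bigl(\Pr(\mathcal A),E\Bigl[\prod_it_i;\,\mathcal A\Bigr]\Bigr)\ge\prod_i(A_i+B_i)-\prod_iA_i .
\]
The right side is a polynomial in the $A_i$ and $B_i$ with nonnegative coefficients. By \eqref{Ai} and \eqref{Bi}, it is at least $E[\prod_i\ell(t_i);\,\mathcal A]$. Dividing by $\Pr(\mathcal A)$ completes the proof.
\end{proof}

We can now prove the check node inequality. The SP check node satisfies it with $1$ in place of $\kappa$.

\begin{lemma}\label{check}
Let $M_1,\dots,M_k$ be independent symmetric LLRs, not necessarily identically distributed, with $\kappa Z(M_i)\le1$. Then
\[
1-Z(\hat U)\ge\prod_{i=1}^k\bigl(1-\kappa Z(M_i)\bigr).
\]
\end{lemma}
\begin{proof}
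Let $w(t)=\max\{0,1-\kappa\sqrt{1-t^2}\}$. This function is continuous and convex, and it vanishes exactly on $[0,1/2]$. Since $Ew(t_i)\ge1-\kappa Z(M_i)\ge0$, it is enough to show that the right side of \eqref{zu} is at least $\prod_iEw(t_i)$.

Replace each $t_i$ by $\lfloor nt_i\rfloor/n$. The new minimum is a function of the old one, and $\psi$ is convex and increasing, so the right side of \eqref{zu} does not increase. Also, $Ew(\lfloor nt_i\rfloor/n)\to Ew(t_i)$ as $n\to\infty$. We may thus assume that the $t_i$ take finitely many values. It then suffices to prove, for each event $\mathcal A=\{\min_it_i=\tau\}$ of positive probability, that
\begin{equation}\label{goal}
\psi\Bigl(E\Bigl[\prod_it_i\Bigm|\mathcal A\Bigr]\Bigr)\ge E\Bigl[\prod_iw(t_i)\Bigm|\mathcal A\Bigr].
\end{equation}
If $\tau\le1/2$, the right side is $0$. If $\tau=1$, both sides are $1$. In the remaining case, put
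\[
y=\min\bigl\{1,\sqrt{2(1-\tau)/\tau}\bigr\},\qquad\gamma=1+1/y,\qquad\ell(t)=1-\gamma(1-t).
\]
We claim that
\begin{equation}\label{scalar}
(1-y/2)\,\ell(\tau)\ge w(\tau).
\end{equation}
For $\tau\ge2/3$, substitution and the Cauchy--Schwarz inequality give
\[
(1-y/2)\,\ell(\tau)=1-\sqrt{1-\tau}\Bigl(\tfrac12\sqrt{1-\tau}+\sqrt{2\tau}\Bigr)\ge1-\tfrac{\sqrt5}{2}\sqrt{1-\tau^2},
\]
and $\sqrt5/2<\kappa$. For $1/2\le\tau\le2/3$ we have $y=1$, and \eqref{scalar} reads $\tau-1/2\ge w(\tau)$. This holds at $\tau=1/2$, at $\tau=2/3$ by the previous case, and in between by convexity. The claim follows.

In particular, $\ell(\tau)\ge w(\tau)\ge0$. As $\ell(1)=w(1)$, convexity gives $\ell\ge w$ on $[\tau,1]$. On $\mathcal A$, apply \eqref{scalar} to one index that attains the minimum, and $\ell\ge w$ to the others. This yields $(1-y/2)\prod_i\ell(t_i)\ge\prod_iw(t_i)$. By Lemmas~\ref{power} and~\ref{bernoulli}, the left side of \eqref{goal} is at least $(1-y/2)E[\prod_i\ell(t_i)\mid\mathcal A]$, so \eqref{goal} holds.
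\end{proof}

Every check node costs a factor $\kappa$. These factors do not accumulate over the iterations, because each is absorbed by the channel observation at a variable node.

\begin{theorem}\label{main1}
For every $(\lambda,\rho)$ ensemble, every MBIOS channel with $D\le\sqrt3/2$ and every $l\ge1$,
\[
P_l^{CMS}\le\frac{\sqrt3}{2}\,P_l^{BEC}\Bigl(\frac{2D}{\sqrt3}\Bigr).
\]
In particular, CMS decoding succeeds whenever $D<(\sqrt3/2)\epsilon^*$.
\end{theorem}
\begin{proof}
By (F1) and induction, all messages are symmetric LLRs. Let $z_l$ be the Bhattacharyya parameter of the variable messages of iteration $l$, and let $x_l$ be given by \eqref{bec} with $\epsilon=\kappa D$. Then $\kappa z_0=x_0$. Suppose that $\kappa z_{l-1}\le x_{l-1}$. Averaging Lemma~\ref{check} over the check degree shows that the check messages of iteration $l$ have parameter at most $1-\rho(1-x_{l-1})$. By (F1),
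\[
\kappa z_l\le\kappa D\lambda(1-\rho(1-x_{l-1}))=x_l .
\]
Likewise, the sum on which a decision is based has parameter at most $D\Lambda(1-\rho(1-x_{l-1}))$. The theorem follows from $P_e\le Z/2$.
\end{proof}

For the $(3,6)$-regular ensemble, where $\epsilon^*\approx0.4294$, Theorem~\ref{main1} covers $D<0.371$, whereas \eqref{union} covers $D<0.2$. For $\mathcal E_k(\epsilon)$ the two ranges are $D<(\sqrt3/2)\epsilon_k$ and $D<1/k$. By Lemma~\ref{ensemble}(i), CMS decoding therefore achieves every rate below $1-2D/\sqrt3$. This exceeds the cutoff rate $1-\log_2(1+D)$ for $0<D\le1/2$.

Since Lemma~\ref{check} allows inputs with different distributions, the same induction applies to multi-edge type ensembles without punctured nodes, with one correction for each check type and outgoing edge type.

Computing $\theta$ requires DE on the actual channel. This can be avoided at the price of a smaller constant.

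\begin{proposition}\label{explicit}
Let $0<D\le1/4$, and let $x_l$ be given by \eqref{bec} with $\epsilon=4D$. In iteration $l$, put $z=x_{l-1}/4$. Let a check node of degree $k+1$ send $U$ if $kz\le3/4$, and otherwise send
\[
A\sgn(U)\,\mathbf 1\{|U|\ge\ln2\},\qquad\text{where }\tanh(A/2)=(1-\sqrt2z)^k .
\]
With variable nodes adding their inputs, $P_l\le\frac12P_l^{BEC}(4D)$ on every MBIOS channel with Bhattacharyya parameter at most $D$.
\end{proposition}
\begin{proof}
Suppose that the inputs satisfy $Ee^{-M_i/2}\le z$, and let $V$ be the message sent. We show that $Ee^{-V/2}\le1-(1-4z)^k$. In the first case, $U\ge\min_iM_i$ gives
\[
Ee^{-V/2}\le kz\le1-e^{-4kz}\le1-(1-4z)^k .
\]
In the second case, we use $\sgn(m)\mathbf 1\{|m|\ge\ln2\}\ge1-\sqrt2e^{-m/2}$. By independence, $E\sgn V\ge\vartheta\triangleq(1-\sqrt2z)^k$. Hence
\[
Ee^{-V/2}\le\cosh(A/2)-\vartheta\sinh(A/2)=\sqrt{1-\vartheta^2}\le1-\tfrac12(1-3z)^k\le1-(1-4z)^k,
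\]
where the last step uses $(1-z)^k\le e^{-3/4}<1/2$. The functional $Ee^{-M/2}$ is multiplicative under independent sums and bounds $\Pr(M\le0)$, with no symmetry assumption. The induction of Theorem~\ref{main1} now applies with $4$ in place of $\kappa$.
\end{proof}

\section{$r$-Min Decoding Performance Analysis}
\label{RMIN}

We next show that the loss in Theorem~\ref{main1} is caused by taking the minimum, and that other processing of the messages does not remove it.

\begin{definition}\label{rmin}
Let $r\ge1$. An \emph{$r$-min decoder} operates as follows.
\begin{itemize}
\item[(i)] A variable message is a sign in $\{\pm1\}$ together with a magnitude in $[0,\infty]$. It is computed from the channel output and the current check messages on the other edges. A decision is computed from the channel output and all current check messages at the node.
\item[(ii)] A check message consists of the product of the signs and the $r$ smallest magnitudes received on the other edges.
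\item[(iii)] The rules in (i) are measurable and symmetric: negating the channel output and all incoming signs negates the outgoing sign and preserves the magnitude, in distribution, and likewise flips the decision. They may use independent local randomness, and may depend on the ensemble, the channel, the degree and the iteration.
\end{itemize}
\end{definition}

Any correction of a check message can be made part of the variable rule, and a zero message can be given a random sign. On the check-regular ensembles considered here, the class thus contains plain, normalized, offset and corrected MS decoding. It also contains symmetric decoders that combine the minimum rule with lookup tables at the variable nodes~\cite{MeBaBuMa15}.

We regard each message as the output of an MBIOS channel, whose law under input $1$ is obtained by negating the sign. Its reliability $t$ is the absolute value of the conditional mean of the sign, given the rest of the message. Define
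\[
F\triangleq E\min\{1,2(1-t)\},\qquad\chi\triangleq Et^2 .
\]
By (F2), degradation cannot decrease $F$ or increase $\chi$. We track $F$ for variable messages and $\chi$ for check messages. The value of $F$ for the transmission channel is denoted by $F(W)$.

\begin{lemma}\label{rcheck}
Suppose that a check message is formed from $k>r$ independent and identically distributed variable messages with $F\ge f\ge0$. Then it satisfies
\[
\chi\le\Pr\bigl(\mathrm{Bin}(k,1-e^{-f})\le r\bigr).
\]
\end{lemma}
\begin{proof}
Generate the magnitudes as $\xi(u_1),\dots,\xi(u_k)$, where the $u_i$ are independent and uniform on $[0,1]$ and $\xi$ is nonincreasing. Then draw the signs independently given the magnitudes. Let $t(u)$ be the reliability of a message with magnitude $\xi(u)$, let $T(u)=\int_0^ut(v)\,dv$, and put $c=e^{-f}$. We claim that
\begin{equation}\label{weak}
T(u)^2/u\le\min\{u,c\},\qquad0<u\le1 .
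\end{equation}
Clearly $T(u)\le u$, which proves the bound by $u$, and also the bound by $c$ when $u\le1-F$. For $u>1-F$, note that $F\le(1-u)+2(u-T(u))$. Hence
\[
\frac{T(u)^2}{u}\le\frac{(1-F+u)^2}{4u}\le\Bigl(1-\frac F2\Bigr)^2\le c,
\]
because the second expression is increasing for $u\ge1-F$. This proves \eqref{weak}.

Now reveal the $r$ largest $u_i$. They determine the $r$ smallest magnitudes, so this cannot decrease $\chi$. If the $r$th largest equals $u$, the remaining $k-r$ are independent and uniform on $[0,u]$. The conditional mean of the sign product then has absolute value at most $(T(u)/u)^{k-r}$. The $r$th largest has density $r\binom kr(1-u)^{r-1}u^{k-r}$, so \eqref{weak} gives
\[
\chi\le\int_0^1r\binom kr(1-u)^{r-1}\min\{u,c\}^{k-r}\,du .
\]
The integral over $[0,c]$ is the probability that fewer than $r$ of the $u_i$ exceed $c$. The integral over $[c,1]$ is $\binom kr(1-c)^rc^{k-r}$, the probability that exactly $r$ do.
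\end{proof}

\begin{lemma}\label{rvar}
Suppose that a variable node uses the output of $W$ and $d\ge1$ independent check messages, each with $\chi\le\delta\le1/(2d)$. Then any message it forms has $F\ge(1-\sqrt{2d\delta})F(W)$, and any decision it forms is wrong with probability at least $(1-\sqrt{2d\delta})P_0$.
\end{lemma}
\begin{proof}
Since $\sqrt{1-t^2}\ge1-t^2$, each check message has Bhattacharyya parameter at least $1-\delta$. Together they form a channel with parameter $Z\ge(1-\delta)^d$. By Jensen's inequality, its mean reliability is at most $\sqrt{1-Z^2}\le\sqrt{2d\delta}$. By (F3), we may upgrade this channel to one that reveals the bit with probability $\sqrt{2d\delta}$ and otherwise erases it. After an erasure only the output of $W$ is left. The two claims follow from (F2) and the optimality of the maximum likelihood decision, respectively.
\end{proof}

\begin{theorem}\label{main2}
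Fix $\epsilon\in(0,1)$, $r\ge1$ and an MBIOS channel $W$ with $F(W)>\epsilon$. On the ensembles $\mathcal E_k(\epsilon)$,
\[
P_l\ge P_0-o(1)\qquad\text{as }k\to\infty,
\]
uniformly over all $r$-min decoders and all $l\ge1$.
\end{theorem}
\begin{proof}
Choose $\eta>0$ so small that $\beta\triangleq(1-\eta)F(W)/\epsilon>1$. For every sufficiently large integer $n$,
\begin{equation}\label{poisson}
n^{-\beta}\sum_{j=0}^r\frac{(\beta\ln n)^j}{j!}<\delta\triangleq\frac{\eta^2}{2n}.
\end{equation}
Fix such an $n$, and put $f_k=(1-\eta)F(W)(1-n^{-b/k})$. As $k\to\infty$, we have $k(1-e^{-f_k})\to\beta\ln n$. The binomial probability in Lemma~\ref{rcheck}, with $f=f_k$, thus tends to the left side of \eqref{poisson}. Let $k$ be large enough that it is at most $\delta$.

We show by induction that variable messages always have $F\ge f_k$ and check messages always have $\chi\le\delta$. In iteration $0$ we have $F\ge F(W)\ge f_k$. Whenever $F\ge f_k$, Lemma~\ref{rcheck} gives $\chi\le\delta$ for the next check messages. Given $J\le n$, the next variable message then has $F\ge(1-\eta)F(W)$ by Lemma~\ref{rvar}. Hiding $J$ is a degradation, so Lemma~\ref{ensemble}(ii) gives
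\[
F\ge(1-\eta)F(W)\Pr(J\le n)\ge f_k .
\]
This completes the induction.

Lemmas~\ref{rvar} and~\ref{ensemble}(iii) now give $P_l\ge(1-\eta)(1-2/n)P_0$ for all $l$, once $k$ exceeds a value that does not depend on the decoder. Since $\eta$ can be arbitrarily small and $n$ arbitrarily large, the theorem follows.
\end{proof}

The ratio $\min\{1,2(1-t)\}/\sqrt{1-t^2}$ equals $\kappa$ at $t=1/2$. This makes Theorems~\ref{main1} and~\ref{main2} meet.

\begin{corollary}\label{sharp}
Fix $R\in(0,1)$ and $r\ge1$. Let $D_k$ be the supremum of the $D$ such that, on every MBIOS channel with Bhattacharyya parameter at most $D$, some $r$-min decoder succeeds for $\mathcal E_k(1-R)$. Then
\[
\lim_{k\to\infty}D_k=\frac{\sqrt3}{2}(1-R).
\]
\end{corollary}
\begin{proof}
Theorem~\ref{main1} gives $D_k\ge(\sqrt3/2)\epsilon_k$, and $\epsilon_k\to1-R$. For the other direction, let $W_p$ act as a binary symmetric channel of crossover probability $1/4$ with probability $p$, and as a noiseless channel otherwise. The receiver is told which case occurs. This channel has $F(W_p)=p$, $D=(\sqrt3/2)p$ and $P_0=p/4$. By Theorem~\ref{main2}, for any $p\in(1-R,1]$ and all large $k$, no $r$-min decoder succeeds on it.
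\end{proof}

On the BEC with erasure probability $p$, these ensembles decode for $p<1-R$ and large $k$. So on $W_p$ an $r$-min decoder asymptotically tolerates no more noisy positions than if it erased them all. SP decoding succeeds for every $p\le1$ with $p<2(1-R)/\sqrt3$.

\section{Normalized Min-Sum Decoding Performance Analysis}
\label{NMS}

In normalized MS decoding, the variable nodes add their inputs and a check node sends $V=\alpha U$, for a fixed $\alpha\in(0,1]$. Plain MS decoding is the case $\alpha=1$. We consider $\mathcal E_k(\epsilon)$ on a fixed binary-input additive white Gaussian noise channel. The LLR $L$ is Gaussian with mean $\mu_0>0$, and we let $G$ be the maximum of its density. All messages have densities and finite means, and every variable message has density at most $G$.

The messages are no longer symmetric LLRs. For a random variable $X$ with a density and a finite mean, we track the even function
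\[
\Delta_X(x)\triangleq\Pr(X>x)-\Pr(X<-x),\qquad\text{for which }\int_0^\infty\Delta_X=EX .
\]
For $x\ge0$ we have $\Delta_X(x)=E[\sgn X;\,|X|>x]$. A check node with $k$ independent inputs distributed as $M$ therefore gives
\begin{equation}\label{dcheck}
\Delta_V(\alpha x)=\Delta_M(x)^k .
\end{equation}
For independent $X_0,\dots,X_d$, negating the summands one at a time gives the telescoping sum
\begin{equation}\label{dvar}
\Delta_{X_0+\dots+X_d}(x)=\sum_{j=0}^dE\,\Delta_{X_j}(x-Y_j),\qquad Y_j=\sum_{i>j}X_i-\sum_{i<j}X_i .
\end{equation}
The function $\Delta_L(x)=\Pr(|L-\mu_0-x|<\mu_0)$ is nonnegative and unimodal, with maximum $1-2P_0$. By \eqref{dcheck} and \eqref{dvar}, $\Delta$ is nonnegative for every message.

We use the Kolmogorov--Rogozin inequality~\cite{Ro61} in the following form. If each of $n$ independent random variables gives probability at most $3/4$ to every closed interval of length $h$, then their sum gives probability at most $C_0/\sqrt n$ to every such interval, where $C_0$ is an absolute constant.

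\begin{lemma}\label{noise}
Let $h=\alpha/(16Gk)$, and suppose that the check message $V$ of some iteration has $EV\le\mu\le h/4$. Let $\Delta_d$ be the function $\Delta$ of the sum of $L$ and $d$ independent copies of $V$. Then
\begin{align}
\Delta_d(0)&\le1-2P_0+2Gd\mu&&(d\ge1),\label{small}\\
\sup_x\Delta_d(x)&\le Ck(1+d\mu)/\sqrt d&&(d\ge2),\label{large}
\end{align}
where $C$ depends only on $\alpha$ and the channel.
\end{lemma}
\begin{proof}
Use \eqref{dvar} with $X_0=L$. The term $j=0$ is at most $1-2P_0$. Since $\int_{\mathbb R}\Delta_V\le2\mu$, each other term is at most $2\mu$ times the maximum density of $Y_j$. This density is at most $G$, which proves \eqref{small}.

Next, a union bound gives $\Pr(|V|\le2h)\le4kGh/\alpha=1/4$. There is also an $x\in[h,2h]$ with $0\le\Delta_V(x)\le\mu/h\le1/4$. Both $\Pr(V>x)$ and $\Pr(V<-x)$ are then at least $1/4$. So $V$ and $-V$ give probability at most $3/4$ to every interval of length $h$.

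Let $Y$ be a signed sum of $n$ independent copies of $V$, and let $g$ be nonnegative and unimodal. Partitioning the line into intervals of length $h$, starting from the mode of $g$, gives
\[
\sup_xEg(x-Y)\le\frac{C_0}{\sqrt n}\Bigl(2\sup g+\frac1h\int_{\mathbb R}g\Bigr).
\]
With $g=\Delta_L$ and $n=d$, this bounds the term $j=0$ by $O(k/\sqrt d)$. With $g$ the density of $-L$ and $n=d-1$, it bounds the density of each $Y_j$, $j\ge1$, by $O(k/\sqrt d)$. Adding the terms proves \eqref{large}.
\end{proof}

When $\mu$ is exponentially small in $k$, \eqref{large} says that nodes in a wide range of degrees send almost pure noise, their channel observations being swamped by the check messages. We show that this keeps $\mu$ small in all later iterations.

\begin{theorem}\label{main3}
Fix $\epsilon\in(0,1)$, $\alpha\in(0,1]$ and a Gaussian channel with any positive noise variance. Under normalized MS decoding of $\mathcal E_k(\epsilon)$,
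\[
P_l\ge P_0-O(1/k)\qquad\text{as }k\to\infty,
\]
uniformly in $l\ge1$.
\end{theorem}
\begin{proof}
Fix $0<a<-\ln(1-2P_0)$ and put $\mu=e^{-ak}$. We show that, for large $k$, the check messages have mean at most $\mu$ in every iteration. All estimates below are uniform in the iteration. By \eqref{dcheck}, the mean in the first iteration is at most $\mu_0(1-2P_0)^{k-1}\le\mu$.

Suppose that $EV\le\mu$, and let $V'$ be the next check message. By \eqref{dcheck},
\[
EV'\le E\int_0^\infty\prod_{i=1}^k\Delta_{J_i}(x)\,dx,
\]
where the $J_i$ are independent copies of $J$. We integrate a factor with the smallest $J_i$, using $\int_0^\infty\Delta_d\le\mu_0+d\mu$, and bound the other factors by their suprema. Since $k\Pr(J=d)\le b/d$, this gives
\begin{equation}\label{mean}
EV'\le b\sum_{d\ge1}\Bigl(\frac{\mu_0}{d}+\mu\Bigr)s_d^{\,k-1},\qquad s_d\triangleq\sum_{j\ge d}\Pr(J=j)\sup_x\Delta_j(x).
\end{equation}
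For $k^4\le j\le\mu^{-2}k^{-4}$, the bound \eqref{large} gives $\sup_x\Delta_j(x)\le2C/k$. By Lemma~\ref{ensemble}(ii),
\[
s_d\le s_1\le\frac{b(1+4\ln k)}{k}+\frac{2C}{k}+(\mu^2k^4)^{b/k}=e^{-2a/\epsilon}+o(1).
\]
The terms of \eqref{mean} with $d\le\mu^{-2}$ thus contribute at most
\[
O(k+\mu^{-1})\,\mu^{2/\epsilon-o(1)}=\mu^{2/\epsilon-1-o(1)} .
\]
For $d>\mu^{-2}$ we use $s_d\le\Pr(J\ge d)\le d^{-b/k}$. Since $b(1-1/k)\to1/\epsilon>1$, these terms contribute at most
\[
O(\mu)\sum_{d>\mu^{-2}}d^{-b(1-1/k)}=\mu^{2/\epsilon-1-o(1)} .
\]
As $2/\epsilon-1>1$, we obtain $EV'\le\mu$ for large $k$, which completes the induction.

The decision at a node of degree $d$ is wrong with probability $(1-\Delta_d(0))/2$, which is at least $P_0-Gd\mu$ by \eqref{small}. By Lemma~\ref{ensemble}(iii), all but a fraction $2/k$ of the nodes have $d\le k$. The theorem follows.
\end{proof}

The Gaussian channel in Theorem~\ref{main3} may have an arbitrarily small Bhattacharyya parameter, while the erasure threshold stays at least $\epsilon$. Hence no condition $D<c\,\epsilon^*$ with a constant $c>0$ guarantees the success of plain MS decoding, or of MS decoding with a fixed normalization factor. The guarantee obtained from \eqref{union} vanishes on these ensembles, and so must any other guarantee in terms of $D$ for the same decoder.

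\section{Conclusion}
\label{conclusion}

With the optimal scalar correction, min-sum check nodes retain a fraction $\sqrt3/2$ of the erasure-channel guarantee of SP decoding, for every irregular ensemble and every MBIOS channel. At every limiting rate in $(0,1)$, the right-regular ensembles show that no $r$-min decoder with fixed $r$ retains a larger fraction. On the same ensembles, MS decoding with a fixed normalization factor retains none.

The converse concerns what an erasure threshold guarantees for a given ensemble. It does not bound the rate of ensembles designed for a particular channel, and it does not cover decoders that store messages from earlier iterations. If the correction may depend on the channel only through an upper bound on $D$, Proposition~\ref{explicit} and Corollary~\ref{sharp} place the best constant between $1/4$ and $\sqrt3/2$. We have not determined its value.

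\end{document}
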